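\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CT}{\mathsf{T}}
\newcommand{\CU}{\mathsf{U}}

\title{Accelerated Federated Least Squares on Clients Smaller Than the Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace federated learning aims to train a $d$-dimensional model on clients that store, compute and transmit only $r$-dimensional quantities. Existing drift-corrected subspace methods still keep at least one full-dimensional vector on every client. We show that least-squares problems need no such vector, not even a copy of the model. For every fixed ratio $\rho=r/d$, however small, stateless clients with $O(r)$ working memory reach accuracy $\varepsilon$ in $O(\rho^{-2}\sqrt{1+\delta/\mu}\log(1/\varepsilon))$ rounds and $\widetilde O(\sqrt{\kappa}\log(1/\varepsilon))$ local subspace gradients. Here $\kappa=L/\mu$ is the condition number, $\delta$ is the Hessian dissimilarity, and gradient heterogeneity is arbitrary. The main ingredient is a solver for general positive definite systems that attains the $\sqrt\kappa$ rate of conjugate gradients in a small fraction of the memory of one vector. It runs nested block elimination in a random basis, where the condition numbers of the pivots telescope, and all levels share four short registers. The hidden factor is $(2\rho^{-1}\log 2\kappa)^{O(1/\rho)}$. We also show that the factor $\rho^{-2}$ is nearly optimal for linear protocols, and that the method extends to self-concordant losses when clients hold a read-only model.
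\end{abstract}

\section{Introduction}

In federated learning (FL) with large models, a client may be short of bandwidth, computation and memory at once. The methods that save the first two resources spend the third. SCAFFOLD removes client drift by storing control variates \cite{scaffold}. If the client Hessians differ by at most $\delta$, corrected local solves reduce the number of rounds to about $\sqrt{1+\delta/\mu}$, and momentum keeps the local work at about $\sqrt{L/\mu}$ gradients \cite{disco,sliding}. Each of these devices adds a model-sized vector to the client.

Subspace methods try to avoid this cost by training in $r\ll d$ dimensions at a time. Zhu, Huang, Xu and Li \cite{ssf} ask for heterogeneity correction that works natively in such a subspace and saves all three resources. Their method, SSF, confines the local steps to a random subspace. However, its control variates retain their components outside the subspace, and each gradient is evaluated after the full model has been restored by a backfill step. Its local steps also give no benefit from similarity: we show that SSF needs $\Omega(\kappa)$ rounds even for identical clients.

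There is a natural reason to expect that something must be lost. Similarity helps because a client can solve a $d$-dimensional problem without communicating. A Krylov method for that problem updates $d$-dimensional vectors $\sqrt\kappa$ times in succession. If these vectors do not fit in memory, their blocks must be recomputed, and straightforward recomputation raises the exponent of $\kappa$. We prove that the exponent need not rise at all. Our contributions are the following.

\begin{itemize}
\item \textbf{The conjugate-gradient rate in less than one vector.} For fixed $\rho$ and large $d$, a positive definite system can be solved with $\widetilde O(\sqrt\kappa)$ products by $r\times r$ blocks of its matrix, taken in a random basis, using seven vectors of length $r$ (Theorem~\ref{thm:solver}). The solution is emitted block by block. The solver tolerates rounding, so the saving also holds when memory is counted in bits.

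\item \textbf{A fully subspace-native federated method.} Nested subspace elimination (NSE) solves heterogeneous least squares in $O(\rho^{-2}\sqrt{1+\delta/\mu}\log(1/\varepsilon))$ rounds with $\widetilde O(\sqrt\kappa\log(1/\varepsilon))$ local subspace gradients (Theorem~\ref{thm:main}). Messages and working memory have size $O(r)$, and clients retain nothing between rounds. With a read-only model on each client, the method covers self-concordant losses (Corollary~\ref{cor:sc}).

\item \textbf{Limits.} Linear protocols with $O(r)$ client memory need $\Omega(\rho^{-2}/\log(2/\rho))$ rounds, even with unlimited local computation (Theorem~\ref{thm:lower}). Without any backfill, general smooth strongly convex losses cannot be minimized at all (Proposition~\ref{prop:nonquad}).
\end{itemize}

These are complexity results. The local overhead of NSE is exponential in $1/\rho$, and the method needs accurate, repeatable gradients. We make no claim about its practical speed or about independently resampled minibatches.

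\section{Related Work}

\subsection{Heterogeneity Correction and Similarity}
DANE \cite{dane} and DiSCO \cite{disco} use local problems as preconditioners, and our outer loop follows DiSCO in using one client for this purpose. The $\sqrt{\delta/\mu}$ round complexity is optimal in the model of Arjevani and Shamir \cite{as}. Gradient sliding \cite{sliding} combines it with the optimal $\sqrt\kappa$ gradient complexity \cite{ny}. Drift correction under similarity is studied further in \cite{fedred,tovmasyan}. All of these methods assume clients that hold full-dimensional vectors.

\subsection{Subspace and Sub-Model Training}
GaLore \cite{galore} reduces optimizer state by projection. FedSub \cite{fedsub} keeps low-dimensional dual variables, but its clients hold the full model, and its analysis assumes bounded gradients. Randomized subspace Nesterov methods \cite{omiya} accelerate with the help of full-dimensional sequences. Independent subnetwork training does let clients hold only part of the model, but it is biased in general, already for quadratics \cite{ist}.

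\subsection{Linear Algebra in Small Space}
Successive over-relaxation accelerates with a single vector for consistently ordered matrices \cite{young}. Nested minimization over blocks of variables has been used to reduce the memory of cutting-plane methods, at the price of an exponent that grows with the number of blocks \cite{bzj}.

We borrow two ideas. The first is to compute in registers that are already occupied and to cancel their contents afterwards. It is due to Ben-Or and Cleve \cite{boc} and underlies catalytic computation \cite{catalytic}. Applied directly to Chebyshev doubling on $k$ blocks, it gives a small-space solver of cost $\kappa^{\Theta(\log k)}$. The second is that a random rotation makes a triangular factorization reveal the spectrum \cite{ddh}, and that oversampling improves the constants \cite{hmt}. Related spectral splittings drive multilevel sketched preconditioners \cite{dmy}, which store whole matrices.

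\subsection{Positioning of This Work}
The new step is to choose the block boundaries so that the condition numbers of the nested problems multiply to $\kappa$, up to a dimension-free factor, and then to run all these problems in the same registers. To our knowledge, no earlier solver for general positive definite systems keeps the exponent $1/2$ with less than one vector of memory.

\section{Methodology}

\subsection{Problem setup}
We minimize
\[
F(x)=\frac1N\sum_{i=1}^N F_i(x),\qquad F_i(x)=\tfrac12x^\top H_ix-b_i^\top x,\qquad H=\frac1N\sum_{i=1}^NH_i .
\]
All parties share a Haar-distributed orthogonal matrix $P\in\R^{d\times d}$, independent of the data. Let $P_I$ consist of its rows indexed by $I$. A client accesses its loss only through the \emph{subspace gradient}
\begin{equation}\label{eq:oracle}
P_I\nabla F_i(P_J^\top z),\qquad |I|,|J|\le r,\quad z\in\R^{J}.
\end{equation}
This is part of the projected gradient of SSF on the subspace indexed by $I\cup J$, with the backfilled residual set to zero. The data and the basis are read-only and are not counted as working memory. For least squares, \eqref{eq:oracle} takes one pass over the rotated features and $O(r)$ working memory.

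From now on we use the coordinates defined by $P$. Subtracting the answer at $z=0$ gives the \emph{block product} $(H_i)_{IJ}z$. We fix a partition of the coordinates into $k=\lceil d/r\rceil$ \emph{message blocks} of size at most $r$. In one round, the server and each client exchange at most $r$ numbers in each direction. The server has $O(d)$ memory.

\subsection{Algorithmic intuition}
Block Gaussian elimination reduces a system to about $k$ systems of size $r$, the pivots. Each pivot is a Schur complement, so one product with it requires solves with the earlier pivots. Solving every pivot iteratively raises two difficulties.

First, the iteration counts multiply. In a fixed basis every pivot may have condition number $\kappa$, for a total of $\kappa^{k/2}$. In a random basis, the first pivot sees roughly the $r$ largest eigenvalues, the second sees the next $r$, and so on. The condition numbers then telescope, provided that the boundaries avoid sharp drops of the spectrum.

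Second, all levels are active at once, and their iterates together fill a $d$-dimensional vector. We let the inner levels work in the registers of the outer ones. A Chebyshev recurrence is linear and invertible. Running it with and without the input, and subtracting, removes the effect of the previous contents. Running it backwards restores them.

\subsection{Main algorithm}\label{sec:alg}
The local solver takes a matrix with $I\preceq A\preceq\kappa_0I$, where $\kappa_0\ge2$, a vector $z$, and a tolerance $\eta\in(0,\frac12]$. Put
\[
\ell=\lceil\log_2\kappa_0\rceil,\qquad s=\lfloor r/(2\ell)\rfloor,\qquad \Gamma=(100k\ell)^2 .
\]
We assume $r\ge2\ell$, since otherwise our probability bounds are vacuous. A \emph{profile} consists of the following data.
\begin{itemize}
\item An offset $o\in\{2s,4s,\dots,2\ell s\}$. It determines cuts $0=t_0<t_1<\dots<t_n=d$, whose interior members are the numbers $o,o+r,o+2r,\dots$ below $d$. Thus $n\le k+1$, and each \emph{pivot block} $(t_{j-1},t_j]$ has size at most $r$.
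\item Powers of two $2^\ell=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_n=1$, which guess the spectrum at the cuts.
\end{itemize}
There are at most $\ell(\ell+1)^k$ profiles. Given one, set
\[
\beta_j=3\Gamma\sigma_{j-1},\quad \gamma_j=\frac{\sigma_{j-1}}{\sigma_j},\quad
\alpha_j=\frac1{3\Gamma^2\gamma_j},\quad \theta=\frac{\eta}{8\beta_1},\quad
q_j=2\Bigl\lceil\frac{\ln(4/\theta)}{4\sqrt{\alpha_j}}\Bigr\rceil .
\]
With $\CT_m$ the Chebyshev polynomial of the first kind, define the polynomial $p_j$ by
\[
1-xp_j(x)=\CT_{q_j/2}\Bigl(\frac{1+\alpha_j-2x}{1-\alpha_j}\Bigr)^2\Big/\,\CT_{q_j/2}\Bigl(\frac{1+\alpha_j}{1-\alpha_j}\Bigr)^2 .
\]
Partition the $2d\times2d$ matrix $Z_0$ below into the $n$ pivot blocks followed by the $k$ message blocks. Eliminate the pivot blocks in order:
\begin{equation}\label{eq:elim}
Z_0=\begin{pmatrix}A&I\\I&I\end{pmatrix},\qquad
Z_{j-1}=\begin{pmatrix}X_j&B_j\\B_j^\top&D_j\end{pmatrix},\qquad
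Z_j=D_j-\frac1{\beta_j}B_j^\top p_j\Bigl(\frac{X_j}{\beta_j}\Bigr)B_j .
\end{equation}
Here $X_j$ is indexed by the $j$th pivot block. These matrices are never stored. Lemma~\ref{lem:program} shows how to multiply by their blocks.

\begin{algorithm}[H]
\caption{Local solver for $Ay=z$}\label{alg:local}
\begin{algorithmic}
\For{each profile, in a fixed order}
\State Let $y=z-Z_nz$; recompute a block of $y$ by Lemma~\ref{lem:program} whenever it is needed
\State Evaluate $\|Ay-z\|$ one block at a time
\State If it is at most $\eta\|z\|/2$, emit the blocks of $y$ and stop
\EndFor
\end{algorithmic}
\end{algorithm}

The server runs a restarted Chebyshev recurrence with preconditioner $M=H_1+\delta I$. The parameters $L,\mu,\delta$ are those of Section~\ref{sec:ass}.

\begin{algorithm}[H]
\caption{One cycle of NSE}\label{alg:nse}
\begin{algorithmic}
\Require $x^0$; $\chi=1+2\delta/\mu$; $q=\lceil4\sqrt\chi\rceil$; $\eta=1/(16q^2\sqrt{k\kappa})$
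\State $x^{-1}=x^0$
\For{$t=0,\dots,q-1$}
\State \textbf{Gradient ($k^2$ rounds):} for each pair $(I,J)$ of message blocks, send $x^t_J$;
\State \quad client $i$ returns $(H_i)_{IJ}x^t_J-(b_i)_I/k$, and the server assembles $g=\nabla F(x^t)$
\State \textbf{Local solve ($k^2$ rounds):} for each pair $(I,J)$, send $g_J$ to client 1;
\State \quad it runs Algorithm~\ref{alg:local} on $My^{(J)}=g_J$, rescaled and padded with zeros, and returns $y^{(J)}_I$
\State \textbf{Update:} $x^{t+1}=2\bigl(x^t-\sum_Jy^{(J)}\bigr)-x^{t-1}$
\EndFor
\State \Return $q^{-1}\sum_{t=0}^{q-1}x^t$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity and trade-offs}
The table omits factors $\log(1/\varepsilon)$ and treats $\rho$ as fixed inside $\widetilde O$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Method&Client memory&Message&Rounds&Local gradients\\
\midrule
Gradient sliding \cite{sliding}&$\Theta(d)$&$\Theta(d)$&$O(\sqrt\chi)$&$O(\sqrt\kappa)$\\
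SSF \cite{ssf}, by Proposition~\ref{prop:ssf}&$\Theta(d)$&$\Theta(r)$&$\Omega(\kappa)$&$\Omega(\kappa)$\\
NSE&$O(r)$&$r$&$O(\rho^{-2}\sqrt\chi)$&$\widetilde O(\sqrt\kappa)$\\
\bottomrule
\end{tabular}
\end{center}
Every request to a client is self-contained, so a client that has been absent has no model updates to catch up on.

\section{Theory}

\subsection{Assumptions}\label{sec:ass}
\begin{assumption}[Smoothness and strong convexity]\label{a1}
$0\preceq H_i\preceq LI$ for every $i$, and $H\succeq\mu I$ with $\mu>0$. We write $\kappa=L/\mu$.
\end{assumption}
\begin{assumption}[One similar client]\label{a2}
$\|H_1-H\|\le\delta$ for some $\delta\in[0,L]$.
\end{assumption}
Assumption~\ref{a2} always holds with $\delta=L$. The vectors $b_i$ are unrestricted.

\subsection{Notation and standard facts}
The letters $C,c$ denote positive absolute constants that may change between occurrences. For $A\succ0$, let $A_t$ be its leading $t\times t$ block and $A/A_t$ the Schur complement of that block. Schur complementation is homogeneous and monotone in the positive semidefinite order, and it can be performed one block at a time. The inverse of $A/A_t$ is the trailing block of $A^{-1}$.

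The Chebyshev polynomials of the second kind, $\CU_i$, satisfy $|\CU_i|\le i+1$ on $[-1,1]$ and are orthonormal for the semicircle probability measure. Since $\CT_m(\frac{1+\alpha}{1-\alpha})\ge\frac12e^{2m\sqrt\alpha}$, we have
\begin{equation}\label{eq:poly}
1-\theta\le xp_j(x)\le1\ \text{ on }[\alpha_j,1],\qquad |p_j(x)|\le2q_j^2\ \text{ on }[0,1].
\end{equation}
The second bound is Markov's derivative inequality for $xp_j(x)$, which has degree $q_j$, vanishes at $0$, and maps $[0,1]$ into itself.

\subsection{Pivots in a random basis}
Call a profile \emph{valid} for $A$ if
\begin{equation}\label{eq:valid}
A_{t_j}\succeq\frac{\sigma_j}{\Gamma}I\quad(1\le j\le n),\qquad
A/A_{t_j}\preceq\Gamma\sigma_jI\quad(0\le j<n),
\end{equation}
where $A/A_0=A$.

\begin{lemma}[A valid profile exists]\label{lem:profile}
Let $A=PMP^\top$ for a fixed matrix $I\preceq M\preceq\kappa_0I$. Some profile is valid for $A$, except with probability at most
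\[
\pi_\ell:=4k\exp\Bigl(-\frac{\rho^2d}{512\ell^2}\Bigr).
\]
\end{lemma}

\begin{proof}
By invariance, take $M=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$. Put $\lambda_i=\lambda_1$ for $i<1$ and $\lambda_i=\lambda_d$ for $i>d$.

\paragraph{Step 1: One cut.}
Fix $1\le t<d$. We claim that each of
\begin{equation}\label{eq:cut}
A_t\succeq\Bigl(\frac s{12d}\Bigr)^2\lambda_{t+s}I,\qquad
A/A_t\preceq\Bigl(\frac{12d}s\Bigr)^2\lambda_{t-s+1}I
\end{equation}
fails with probability at most $2e^{-s^2/(32d)}$.

The first inequality is trivial if $t+s>d$. Otherwise, write the first $t$ columns of $P^\top$ as $G(G^\top G)^{-1/2}$, with $G$ a $d\times t$ standard Gaussian matrix. If $G_1$ consists of the first $t+s$ rows of $G$, then
\[
A_t\succeq\lambda_{t+s}\frac{\sigma_{\min}(G_1)^2}{\|G\|^2}I .
\]
By \cite[Theorem II.13]{ds}, each of the bounds $\sigma_{\min}(G_1)\ge\sqrt{t+s}-\sqrt t-u$ and $\|G\|\le\sqrt d+\sqrt t+u$ fails with probability at most $e^{-u^2/2}$. Take $u=s/(4\sqrt d)$. Since $\sqrt{t+s}-\sqrt t\ge s/(2\sqrt d)$, they give $\sigma_{\min}(G_1)\ge s/(4\sqrt d)$ and $\|G\|\le3\sqrt d$, as required.

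For the second inequality, apply the first to the trailing $(d-t)\times(d-t)$ block of $A^{-1}$. The $(d-t+s)$th largest eigenvalue of $M^{-1}$ is $1/\lambda_{t-s+1}$.

\paragraph{Step 2: Choice of the offset.}
As $t$ ranges over the interior cuts of all $\ell$ offsets, the windows $\{t-s+1,\dots,t+s\}$ are pairwise disjoint, because $2\ell s\le r$. The product of all the ratios $\lambda_{t-s+1}/\lambda_{t+s}$ is therefore at most $\lambda_1/\lambda_d\le2^\ell$. For some offset the product over its own cuts is at most $2$, and so is each factor. This offset does not depend on $P$.

\paragraph{Step 3: Choice of the scales.}
For $0<j<n$, let $\sigma_j$ be the least power of two that is at least $\lambda_{t_j-s+1}$. These numbers are nonincreasing, lie in $[1,2^\ell]$, and satisfy $\sigma_j\le4\lambda_{t_j+s}$. Since $s\ge r/(4\ell)$, we have $4(12d/s)^2\le\Gamma$. Thus \eqref{eq:cut} implies \eqref{eq:valid} at the interior cuts. The two end conditions follow from $I\preceq A\preceq2^\ell I$. A union bound over at most $2k$ inequalities gives $\pi_\ell$.
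\end{proof}

\subsection{Backward error of nested elimination}

\begin{lemma}[Exact elimination of a nearby matrix]\label{lem:backward}
For a valid profile, $0\preceq Z_j\preceq\beta_{j+1}I$ for $0\le j\le n$. Moreover,
\[
Z_n=I-(A+E)^{-1}\qquad\text{for some }0\preceq E\preceq\tfrac\eta4I .
\]
Consequently $y=z-Z_nz$ satisfies $\|Ay-z\|\le\frac\eta4\|z\|$.
\end{lemma}

\begin{proof}
We prove by induction that $Z_j$ is the exact Schur complement of the first $t_j$ coordinates in
\[
\begin{pmatrix}A+E^{(j)}&I\\I&I\end{pmatrix},\qquad
E^{(j)}=\operatorname{diag}(E_1,\dots,E_j,0),\quad 0\preceq E_i\preceq\tfrac\eta4I .
\]
This holds for $j=0$.

\paragraph{Step 1: The claim for $j$ bounds $Z_j$.}
Because $A\succeq I$, the displayed matrix is positive semidefinite and $A\preceq A+E^{(j)}\preceq2A$. Hence $Z_j\succeq0$. Its diagonal part on the remaining pivot blocks is at most $2\Gamma\sigma_jI$, by \eqref{eq:valid} and monotonicity. Its diagonal part on the message blocks is at most $I$. Therefore $\|Z_j\|\le2\Gamma\sigma_j+1\le\beta_{j+1}$.

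\paragraph{Step 2: From $j-1$ to $j$.}
The pivot $X_j$ is a Schur complement of $(A+E^{(j-1)})_{t_j}\succeq(\sigma_j/\Gamma)I$, so $X_j\succeq(\sigma_j/\Gamma)I$. With Step 1, this places the spectrum of $X_j/\beta_j$ in $[\alpha_j,1]$. By \eqref{eq:poly},
\[
\beta_j^{-1}p_j(X_j/\beta_j)=(X_j+E_j)^{-1},\qquad
0\preceq E_j\preceq\frac{\theta}{1-\theta}\beta_jI\preceq\frac\eta4I .
\]
Adding $E_j$ to the $j$th diagonal block of $A+E^{(j-1)}$ changes $Z_{j-1}$ only by replacing $X_j$ with $X_j+E_j$. So \eqref{eq:elim} is an exact elimination step, which completes the induction.

Finally, take $E=E^{(n)}$. Then $y=(A+E)^{-1}z$ has $\|y\|\le\|z\|$ and $Ay-z=-Ey$.
\end{proof}

\subsection{Elimination in four shared registers}
Pad all blocks with zeros to size $r\times r$. This does not affect \eqref{eq:elim}. We use registers $R_1,\dots,R_4\in\R^r$. An \emph{instruction} swaps two registers, multiplies one by a nonzero scalar, or performs
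\[
R_a\leftarrow R_a+\omega YR_b\qquad(a\ne b,\ |\omega|\le1),
\]
where $Y$ is the identity or a block of $Z_0/\beta_1$. Each instruction is an invertible linear map on $\R^{4r}$ and uses at most one block product.

A matrix $Y$ is \emph{$(\tau,\Theta)$-programmable} if, for all $a\ne b$ and $|\omega|\le1$, some sequence of at most $\tau$ instructions has these two properties:
\begin{enumerate}
\item For arbitrary initial contents, it adds $\omega YR_b$ to $R_a$ and returns the other three registers to their initial values.
\item The map defined by each prefix of the sequence, and its inverse, have norm at most $\Theta$.
\end{enumerate}
The second property is needed only to control rounding.

\begin{lemma}[One elimination step]\label{lem:program}
Let $X,B,B',D$ be $(\tau,\Theta)$-programmable matrices of norm at most one, with $X\succeq0$. Let $\gamma\ge1$ and $q\ge1$, and let $p$ be a polynomial of degree at most $q$ with $|p|\le2q^2$ on $[0,1]$. Then $\gamma(D-B'p(X)B)$ is $(41q\tau,(2\gamma q)^C\Theta)$-programmable.
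\end{lemma}

\begin{proof}
Let $u,w$ be the two registers other than $R_a,R_b$, and put $Y=I-2X$. By orthonormality,
\[
\frac{p(x)}{2q^2}=\sum_{i=0}^qc_i\,\CU_i(1-2x),\qquad |c_i|\le1 .
\]

\paragraph{Step 1: A reversible recurrence.}
Define \textsc{Step} as follows: negate $w$, add $u$ to $w$ twice, subtract $Xu$ from $w$ four times, and swap $u$ with $w$. It maps $(u,w)$ to $(2Yu-w,u)$. Both it and its inverse take at most $4\tau+4$ instructions. After $i\ge1$ repetitions the map is
\begin{equation}\label{eq:transfer}
\begin{pmatrix}\CU_i(Y)&-\CU_{i-1}(Y)\\ \CU_{i-1}(Y)&-\CU_{i-2}(Y)\end{pmatrix},
\end{equation}
with $\CU_{-1}=0$. The subroutine for $X$ may use $R_a$ and $R_b$, but it restores them.

\paragraph{Step 2: A sweep.}
Define $\textsc{Sweep}(\pm)$ as follows. For $i=0,\dots,q$, add $\pm\omega c_iB'u$ to $R_a$, and then run \textsc{Step} if $i<q$. Afterwards run the inverse of \textsc{Step} $q$ times. The net effect is to add
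\[
\pm\omega B'\Bigl(\frac{p(X)}{2q^2}u-\sum_{i=1}^qc_i\CU_{i-1}(Y)w\Bigr)
\]
to $R_a$ and to change nothing else. A sweep takes at most $(17q+1)\tau$ instructions.

\paragraph{Step 3: Cancellation.}
Put $h=2\gamma q^2$ and run
\begin{gather*}
R_a\leftarrow R_a/h;\qquad R_a\leftarrow R_a+\frac{\omega}{2q^2}DR_b;\qquad\textsc{Sweep}(+);\\
u\leftarrow u+BR_b;\qquad\textsc{Sweep}(-);\qquad u\leftarrow u-BR_b;\qquad R_a\leftarrow hR_a .
\end{gather*}
The initial contents of $u$ and $w$ cancel between the two sweeps. The program therefore adds $\omega\gamma(D-B'p(X)B)R_b$ to $R_a$ and restores the other registers. Its length is at most $(34q+5)\tau+2\le41q\tau$.

\paragraph{Step 4: Prefix norms.}
On each eigenspace of $Y$, the matrix \eqref{eq:transfer} is a $2\times2$ matrix of determinant one with entries bounded by $q+1$. So it and its inverse have norm $O(q)$.

Consider a prefix that ends between subroutine calls. In the order $R_b,(u,w),R_a$, its map is block triangular. The diagonal blocks and their inverses have norm $O(q+h)$. The off-diagonal blocks have norm $O(hq^2)$, since $R_a$ receives at most $2q+3$ terms of norm $O(q)$ before the final scaling. The map and its inverse thus have norm at most $(2\gamma q)^C$. Any other prefix is such a map followed by a prefix of one subroutine, which contributes the factor $\Theta$.
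\end{proof}

\subsection{The local solver}

\begin{theorem}[The $\sqrt\kappa$ rate in a fraction of one vector]\label{thm:solver}
Let $I\preceq M\preceq\kappa_0I$ be fixed, let $A=PMP^\top$, and put
\[
\Lambda=\bigl(2k\log_2(\kappa_0/\eta)\bigr)^k .
\]
With probability at least $1-\pi_\ell$, the following holds simultaneously for all $z\in\R^d$, given read-only access to the blocks of $z$.
\begin{enumerate}
\item Algorithm~\ref{alg:local} emits a vector $y$ with $\|Ay-z\|\le\eta\|z\|$, using at most $\sqrt{\kappa_0}\,\Lambda^C$ block products.
\item Its working memory is seven vectors of length $r$ and $O(k)$ scalars.
\item The same is true if every operation is performed with a deterministic error of norm at most $\xi\|z\|$, where $\xi=(\eta/(\kappa_0\Lambda))^{C}$. The seven vectors can then be stored in $O(r\log(\kappa_0\Lambda/\eta))$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
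Work on the event of Lemma~\ref{lem:profile}.

\paragraph{Step 1: The cost telescopes.}
Fix a valid profile. The blocks of $Z_0/\beta_1$ are $(1,2)$-programmable. By \eqref{eq:elim}, each block of $Z_j/\beta_{j+1}$ has the form $\gamma_j(D-B'p_j(X)B)$, where $X,B,B',D$ are blocks of $Z_{j-1}/\beta_j$. Lemma~\ref{lem:backward} and \eqref{eq:poly} verify the hypotheses of Lemma~\ref{lem:program}. Now
\[
q_j\le C\Gamma\sqrt{\gamma_j}\log(\Gamma\kappa_0/\eta),\qquad
\prod_{j=1}^n\gamma_j=2^\ell\le2\kappa_0,\qquad n\le k+1 .
\]
Hence every block of $Z_n/\beta_{n+1}$ is $(\tau,\Theta)$-programmable with
\[
\tau=\prod_{j=1}^n41q_j\le\sqrt{\kappa_0}\,\Lambda^C,\qquad
\Theta=2\prod_{j=1}^n(2\gamma_jq_j)^C\le(\kappa_0\Lambda)^C .
\]
The instruction sequence is defined for invalid profiles too, and it obeys the same length bound.

\paragraph{Step 2: Search and verification.}
To compute $y_I$, run the program once for each message block $J$, starting with $R_1=z_J$ and the other registers zero. This takes $k$ runs. Evaluating all blocks of $Ay-z$ takes $k^3$ runs and $k^2$ further block products. Multiplying by the number of profiles keeps the total within $\sqrt{\kappa_0}\Lambda^C$.

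Besides the four registers, we use one accumulator for a block of $y$, one for a block of the residual, and one oracle buffer. Each recursion level holds $O(1)$ counters and scalars. The coefficients $c_i$ depend only on the profile and $\eta$, and can be recomputed by Chebyshev quadrature.

A valid profile passes the residual test by Lemma~\ref{lem:backward}. Any profile that passes has the required accuracy.

\paragraph{Step 3: Rounding.}
For a valid profile, each consecutive segment of the program is a prefix composed with the inverse of another prefix. Its norm is at most $\Theta^2$. The accumulated error is therefore at most $\tau\Theta^2\xi\|z\|$ at all times.

Choose the exponent in $\xi$ large enough. Then the four registers stay below $2\Theta\|z\|$, and the true residual of the computed $y$ is at most $3\eta\|z\|/8$. We discard a profile if a register exceeds this bound. For every remaining profile, valid or not, recomputation returns the same blocks, because the errors are deterministic. Its residual is thus evaluated to within $\eta\|z\|/8$. A valid profile still passes, and every passing profile has residual at most $5\eta\|z\|/8$.

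Finally, round entries to multiples of $\xi\|z\|/\sqrt r$. Each stored vector becomes an integer vector $v$ with $\|v\|/\sqrt r\le(\kappa_0\Lambda/\eta)^C$. By concavity, a variable-length encoding uses $O(\sum_i\log(2+|v_i|))=O(r\log(\kappa_0\Lambda/\eta))$ bits.
\end{proof}

The ratio $\rho$ may tend to zero. Take $\eta=1/\kappa_0$ and $d\ge\log^5\kappa_0$. If $k=o(\log\kappa_0/\log\log\kappa_0)$, the cost is $\kappa_0^{1/2+o(1)}$. For any fixed $a>0$, taking $k$ to be a small multiple of $\log\kappa_0/\log\log\kappa_0$ gives cost $\kappa_0^{1/2+a}$ with $O_a(d\log\log\kappa_0)$ bits of memory. Storing a single vector to relative accuracy $1/\kappa_0$ already takes $\Omega(d\log\kappa_0)$ bits.

\subsection{Main convergence theorem}

\begin{theorem}[Convergence of NSE]\label{thm:main}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. Let $0<\varepsilon\le\frac12$ and $\bar\ell=\lceil\log_2(2\kappa)\rceil$. With probability at least $1-\pi_{\bar\ell}$, the output $\hat x$ of $\lceil\log_4(1/\varepsilon)\rceil$ cycles of Algorithm~\ref{alg:nse} satisfies
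\[
F(\hat x)-F^*\le\varepsilon\,(F(x^0)-F^*).
\]
The numbers of rounds and of subspace gradients per client are at most
\[
Ck^2\sqrt{1+\delta/\mu}\,\log\frac1\varepsilon
\qquad\text{and}\qquad
\sqrt\kappa\,\bigl(2k\log_2(2\kappa)\bigr)^{Ck}\log\frac1\varepsilon ,
\]
respectively. Each client uses seven vectors of length $r$ and $O(k)$ scalars, together with its incoming message, and keeps no state between rounds.
\end{theorem}

\begin{proof}
Write $\|v\|_H^2=v^\top Hv$ and $e_t=x^t-x^*$, so that $F(x^t)-F^*=\frac12\|e_t\|_H^2$.

\paragraph{Step 1: The preconditioner.}
The assumptions give
\[
H\preceq M\preceq\chi H,\qquad \max\{\mu,\delta\}I\preceq M\preceq2LI .
\]
Apply Theorem~\ref{thm:solver} to $M/\max\{\mu,\delta\}$, with $\kappa_0=2L/\max\{\mu,\delta\}\le2\kappa$. The solver is deterministic given $P$, so its $k$ replies to $g_J$ are blocks of one vector $y^{(J)}$. The sum $y=\sum_Jy^{(J)}$ satisfies $\|My-g\|\le\eta\sqrt k\|g\|$. Since $\|g\|\le\sqrt L\|e_t\|_H$,
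\[
\|y-M^{-1}g\|_H\le\frac{\|My-g\|}{\sqrt\mu}\le\eta\sqrt{k\kappa}\,\|e_t\|_H=\frac{\|e_t\|_H}{16q^2}.
\]
With $G=M^{-1}H$, the update therefore reads
\[
e_{t+1}=2(I-G)e_t-e_{t-1}+\zeta_t,\qquad \|\zeta_t\|_H\le\frac{\|e_t\|_H}{8q^2}.
\]
The operator $G$ is self-adjoint in the $H$-inner product and has spectrum in $[1/\chi,1]$.

\paragraph{Step 2: The unperturbed recurrence.}
Write an eigenvalue of $G$ as $1-\cos\phi$. Then $0<\phi\le\pi/2$ and $\sin^2\phi\ge1/\chi$. Without the terms $\zeta_t$, the corresponding component of $e_0$ is multiplied at time $t$ by
\[
\frac{\cos((t+\frac12)\phi)}{\cos(\phi/2)} .
\]
This has absolute value at most $\sqrt2$. Its average over $0\le t<q$ is $\sin(q\phi)/(q\sin\phi)$, which has absolute value at most $\frac14$.

\paragraph{Step 3: The perturbation.}
The errors add $\sum_{j<t}\CU_{t-1-j}(I-G)\zeta_j$ to $e_t$. If $t\le q$ and $\|e_j\|_H\le2\|e_0\|_H$ for $j<t$, this sum has norm at most $\frac14\|e_0\|_H$. Since $\sqrt2+\frac14<2$, the hypothesis holds throughout the cycle by induction. The average iterate therefore has error at most $\frac12\|e_0\|_H$. Each cycle divides the objective gap by at least four.

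\paragraph{Step 4: Counting.}
A cycle uses $2k^2q$ rounds, $k^2q$ calls of the local solver, and $O(k^2q)$ other subspace gradients per client. We have $q\le5\sqrt\chi$, $\chi\kappa_0\le6\kappa$, and $\log(\kappa_0/\eta)=O(\log(2k\kappa))$. Theorem~\ref{thm:solver} gives the stated totals.
\end{proof}

\subsection{Self-concordant losses}
Now let each client hold a read-only copy of the current model $x$, refreshed by the server. Suppose it can evaluate $P_I\nabla F_i(x)$ and $P_I\nabla^2F_i(x)P_J^\top z$. The latter is the derivative of the backfilled subspace gradient. Its working memory remains as in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:sc}
Let $F$ be standard self-concordant, and let Assumptions~\ref{a1} and~\ref{a2} hold for the Hessians at every point. Then $F(\hat x)-F^*\le\varepsilon$ can be reached in
\[
T=O\bigl(F(x^0)-F^*+\log(1/\varepsilon)\bigr)
\]
cycles, with probability at least $1-T\pi_{\bar\ell}$. Each cycle uses $O(k^2\sqrt\chi)$ rounds and $\sqrt\kappa\,(2k\log_2(2\kappa))^{Ck}$ oracle calls per client.
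\end{corollary}

\begin{proof}
We use an inexact damped Newton method, as in \cite{disco}. Send $x$ in $k$ rounds, draw a fresh $P$, and run one cycle on the quadratic model at $x$, starting from zero. Let $H=\nabla^2F(x)$, let $v^*$ be the Newton step, and put $\nu=\|v^*\|_H$. The cycle returns $v$ with $\|v-v^*\|_H\le\nu/2$. The server knows $\hat\nu^2=-\langle\nabla F(x),v\rangle$, which satisfies
\[
\nu^2/2\le\hat\nu^2\le3\nu^2/2,\qquad \|v\|_H^2\le2\hat\nu^2 .
\]
We use two standard consequences of self-concordance \cite[Section 5.1]{nesterov}. If $\|u\|_H\le\frac12$, then $F(x+u)\le F(x)+\langle\nabla F(x),u\rangle+\|u\|_H^2$. If $\nu\le\frac12$, then $F(x)-F^*\le\nu^2$.

The step $u=v/(4\max\{1,\hat\nu\})$ thus decreases $F$ by at least $\min\{\hat\nu,\hat\nu^2\}/8$. This is at least $1/64$ when $\nu\ge\frac12$. Otherwise the gap is at most $\frac14$, and the decrease is at least $(F(x)-F^*)/16$. Counting the two kinds of steps and taking a union bound completes the proof.
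\end{proof}

\subsection{Lower bounds}
We first show that the factor $\rho^{-2}$ cannot be substantially improved. Call a protocol \emph{linear of width $m$} if it has the following form once its random seed is fixed. The server has unlimited memory and applies data-independent linear maps. In each round, client $i$ maps its state and incoming message, of total length $m$, to a new state and reply, of total length $m$, by $v\mapsto Wv+W'b_i$. The matrices $W,W'$ may be arbitrary functions of $H_i$ and the round. All states start at zero. NSE with a fixed valid profile has width $r$.

\begin{theorem}[The price of small clients]\label{thm:lower}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $d\ge8$ and $m\le d$. Suppose a $T$-round linear protocol of width $m$ achieves $\E\|\hat x-x^*\|^2\le\varepsilon_0\|x^*\|^2$ on every two-client instance with $\kappa\le2$. Then
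\[
T\ge\frac{c\,(d/m)^2}{\log(2d/m)} .
\]
\end{theorem}

Trade-offs of this shape for exact matrix--vector multiplication go back to Lam, Tiwari and Tompa \cite{ltt}. We count sign patterns, following Alon, Frankl and R\"odl \cite{afr}.

\begin{proof}
Put $n=d(d-1)/2$.

\paragraph{Step 1: The instances.}
Consider the $2^n$ symmetric matrices $S$ with zero diagonal and off-diagonal entries $\pm1$. For an absolute constant $C_0$, at least half satisfy $\|S\|\le C_0\sqrt d$. For each such $S$, set
\[
H^{-1}=I+\frac{S}{10C_0\sqrt d},\qquad H_1=2H-I,\quad H_2=I,\quad b_1=0,\quad b_2=2b .
\]
These instances have $\kappa\le2$ and $x^*=H^{-1}b$. For a fixed seed, $\hat x=Vb$. The entries of $V$ are fixed polynomials of degree at most $T$ in the $Tm^2$ entries of the first client's matrices $W$.

\paragraph{Step 2: Many sign patterns are needed.}
Summing the guarantee over the standard basis vectors $b$ gives $\E\|V-H^{-1}\|_F^2\le2\varepsilon_0d$. An off-diagonal entry of $V$ whose sign differs from that of $S$ contributes at least $1/(100C_0^2d)$. For small $\varepsilon_0$, the expected number of such entries above the diagonal is at most $n/8$.

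By averaging and Markov's inequality, some seed gives at most $n/4$ disagreements for at least $2^{n-2}$ matrices $S$. A Hamming ball of radius $n/4$ has at most $2^{5n/6}$ points. The polynomials therefore realize at least $2^{n/6-2}$ sign patterns.

\paragraph{Step 3: Few are available.}
If $Tm^2>n$, the result is immediate. Otherwise we use Warren's theorem \cite{warren,gj}: $n$ real polynomials of degree at most $T$ in $v\le n$ variables realize at most $(8eTn/v)^v$ patterns in $\{-,0,+\}^n$. Hence
\[
Tm^2\log_2(8en/m^2)\ge n/6-2\ge n/12 ,
\]
which proves the claim.
\end{proof}

Next, local steps inside one fresh subspace per round cannot replace elimination across subspaces.

\begin{proposition}[SSF does not benefit from similarity]\label{prop:ssf}
Let $d\ge8$, $r\le d/2$ and $\kappa\ge8$. There is an instance with identical quadratic clients on which the following holds. Run SSF with independent Haar subspaces, exact gradients, equal initial control variates, any number $K$ of local steps, and any constant stepsizes $0<\eta_l\le1/L$ and $\eta_g>0$. Then, for some $x^0\ne x^*$ and all $t$,
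\[
\E\|x^t-x^*\|\ge(1-8/\kappa)^t\|x^0-x^*\| .
\]
\end{proposition}

\begin{proof}
Take $b_i=0$ and $H_i=H=LI-(L-\mu)vv^\top$ for a unit vector $v$. The control variates stay equal and cancel. If $Q\in\R^{r\times d}$ is the current projection, then
\[
x^{t+1}=\bigl(I-Q^\top\varphi(QHQ^\top)QH\bigr)x^t,\qquad
\varphi(\lambda)=\eta_g\frac{1-(1-\eta_l\lambda)^K}{\lambda}.
\]
On $(0,L]$, the function $\varphi$ is positive and nonincreasing, and $\lambda\varphi(\lambda)$ is nondecreasing. By rotational symmetry,
\[
\E[Q^\top\varphi(QHQ^\top)Q]=a(I-vv^\top)+a'vv^\top,\qquad a\ge\rho\varphi(L).
\]
The vector $w=Qv$ is an eigenvector of $QHQ^\top$ with eigenvalue at least $L(1-\|w\|^2)$. Also, $\|w\|^2$ has the $\mathrm{Beta}(r/2,(d-r)/2)$ distribution. Therefore
\[
a'\le\varphi(L)\,\E\frac{\|w\|^2}{1-\|w\|^2}=\frac{r\,\varphi(L)}{d-r-2}\le4a .
\]
The mean iteration has eigenvalues $1-aL$ and $1-a'\mu$. Either $|1-aL|\ge1$, or $a<2/L$ and $1-a'\mu\ge1-8/\kappa$. Start in the corresponding eigenspace and apply Jensen's inequality.
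\end{proof}

Finally, the read-only model in Corollary~\ref{cor:sc} cannot simply be removed.

\begin{proposition}[General losses need backfill]\label{prop:nonquad}
Let $r\le d/4$. There are two smooth functions with Hessians between $\frac12I$ and $\frac32I$, whose minimizers have norm at most $2$ and are an absolute constant apart, with the following property. With probability tending to one as $d\to\infty$, they give the same answer to every query \eqref{eq:oracle}.
\end{proposition}

\begin{proof}
Let $\psi(y)$ be $cy_1$ times a smooth radial cutoff that equals one for $\|y\|\le\frac18$ and is supported in $\|y\|<\frac14$. For a small absolute constant $c$, we have $\|\nabla^2\psi\|\le\frac12$. Fix a unit vector $v$ and put
\[
F^\pm(x)=\tfrac12\|x-v\|^2\pm\psi(x-v).
\]
The minimizers are $v\mp ce_1$. With probability tending to one, at least half the entries of the uniformly distributed unit vector $Pv$ exceed $1/(2\sqrt d)$ in absolute value. Every query point has at most $d/4$ nonzero coordinates in this basis. It is therefore at distance at least $\frac14$ from $v$, where $F^+$ and $F^-$ agree.
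\end{proof}

\section{Conclusion}
For heterogeneous least squares, a client can work entirely in a subspace and still obtain both the $\sqrt{\delta/\mu}$ communication rate and the $\sqrt\kappa$ computation rate. This holds for every fixed subspace ratio, and the client needs no control variate, momentum vector or model of full dimension. Two quantitative questions remain open. We do not know whether the exponential dependence of the local work on $1/\rho$ is necessary. We also have not shown that the factors $\rho^{-2}$ and $\sqrt{\delta/\mu}$ must multiply, since Theorem~\ref{thm:lower} concerns bounded condition numbers.

\end{document}
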